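# Classifying Integer Quadratic Programming over Finite Languages by Explicit and Structural Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when Integer Quadratic Programming needs a restriction on its domains and when it needs a restriction on the interactions between its variables. Fix any finite language of linear forms (for the constraints) and quadratic forms (for the objective). The right-hand sides, the finite variable bounds, the nonnegative weights of the quadratic terms and the linear part of the objective remain arbitrary. We prove four dichotomies that cover all such languages: for unary domains, for bounded treewidth, for bounded treedepth, and for unrestricted instances. In particular, unless P = NP, a language is polynomial-time solvable only if it is L♮-convex or falls into one of two elementary box-constrained cases. We also give a negative answer to a question of Eiben, Ganian, Knop and Ordyniak on treedepth and bounded coefficients.

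## Introduction

Integer Quadratic Programming (IQP) asks for an integer point that optimizes a quadratic function subject to linear inequalities. Its behavior in few variables has recently become clear. It is polynomial-time solvable in fixed dimension (Ari and Hildebrand 2026) and W[1]-hard parameterized by the dimension (Herrmann 2026). There are also structural results for programs with many continuous variables (Del Pia 2026; Del Pia and Khajavirad 2026). Much less is known for programs with many integer variables.

Eiben, Ganian, Knop and Ordyniak (2019) distinguished two ways of making such programs tractable:

1. **Explicit** restrictions, which limit the domains or the coefficients;
2. **Structural** restrictions, which limit a parameter of the interaction graph, such as its treewidth or treedepth.

They gave algorithms that combine the two, and argued from particular hard families that neither is enough alone. They also asked whether treedepth can handle objectives that involve many variables.

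A hard family says little about a model that cannot express it. A model is usually assembled from a few kinds of constraints, such as $x-2y\le c$, and a few kinds of costs, such as $(x-y)^2$. We call this stock of forms a *language*, and we ask which restrictions each language needs.

**Our Results.** We answer this question for every finite language. Throughout, forms may be applied to arbitrary tuples of variables, quadratic terms carry arbitrary nonnegative weights, and the linear part of the objective is free. Variables have finite bounds, and numbers are written in binary unless stated otherwise. The answer depends on three properties that can be read off the forms (Definition 1), and is summarized in Table 1.

**Setting 1: Unary Domain.** Small domains suffice when the language is *submodular*. All other languages are NP-hard with two values per variable. This follows from classical arguments, and we include it to complete the picture.

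**Setting 2: Bounded Treewidth.** This is our main result. For a *compressible* language, every domain can be cut down to two values in polynomial time, so treewidth alone gives a fixed-parameter algorithm. Every other language is NP-hard at treewidth four. The hard languages include:

- the single constraint type $x-2y\le c$ with a linear objective;
- difference constraints with the cost $-x^2$;
- every positive definite form that is not diagonally dominant, with only bounds on the variables.

**Setting 3: Bounded Treedepth.** Treedepth gives a fixed-parameter algorithm when the language is compressible or all its quadratic forms are *convex*. Every other language is W[1]-hard. We also show that IQP with unbounded variables is NP-hard at treedepth three and maximum coefficient one. This answers the first open question of Eiben et al.

**Setting 4: No Restrictions.** A language that is both submodular and compressible is polynomial-time solvable. Every other language is NP-hard.

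| Setting | Condition on the language | If it holds | Otherwise |
|---|---|---|---|
| Unary domain | submodular | **P** | NP-hard |
| Treewidth | compressible | **FPT** | NP-hard at treewidth 4 |
| Treedepth | compressible or convex | **FPT** | W[1]-hard |
| None | submodular and compressible | **P** | NP-hard |

Table 1: The four dichotomies.

**Related Work.** Classifications by language are known for optimization over a fixed finite domain (Thapper and Živný 2016). Over infinite domains there are results for relations definable from the order on $\mathbb Z$ (Bodirsky, Martin, and Mottet 2018) and for piecewise linear costs over $\mathbb Q$ (Bodirsky, Mamino, and Viola 2022). Kimura and Makino (2016) classify integer linear feasibility by sign patterns, leaving the magnitudes of the coefficients free. We know of no earlier classification of quadratic languages over the integers.

Our algorithms combine known techniques, which we credit where they are used. The main contribution is the set of matching lower bounds. These must also cover submodular languages, which are easy on polynomially bounded domains, so the usual Boolean gadgets cannot work. Lagarias (1985) proved that monotone two-variable inequalities are NP-hard, but with coefficients that grow with the input. With a single fixed form, the only moduli we can impose are powers of one integer. For the star-shaped mixing set, divisibility of this kind makes the problem polynomial (Conforti, Di Summa, and Wolsey 2008). Lemma 7 shows that it does not help at treewidth two.

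## Preliminaries

### Integer Quadratic Programming

A *language* $\mathcal L=(\Lambda,\Gamma)$ consists of a finite set $\Lambda$ of linear forms and a finite set $\Gamma$ of quadratic forms, all with integer coefficients. An instance $\mathbf I$ of IQP($\mathcal L$) has:

- integer variables, each with a finite interval as its *domain*;
- *constraints* $a(x_{i_1},\dots,x_{i_r})\le c$, where $a\in\Lambda$ and $c\in\mathbb Z$;
- an objective that is a rational affine function plus a sum of *terms* $w\cdot q(x_{i_1},\dots,x_{i_r})$, where $q\in\Gamma$ and $w\ge0$ is rational.

A variable may be repeated in an argument list. The task is to find a feasible assignment that *minimizes* the objective, or to report that there is none. A *difference constraint* has the form $x-y\le c$.

A linear form is *unary* if it has at most one nonzero coefficient. It is *unit* if it is unary or a multiple of $x+y$ or $x-y$. It is *monotone* if it has at most one positive and at most one negative coefficient.

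A quadratic form $q(x)=x^{\mathsf T}Qx$ in $r$ variables, with $Q$ symmetric, is *separable* if $Q$ is diagonal. It is *dominant* if $Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|$ for all $i$. It is *cornered* if $q(v)\le0$ for all $v\in\{0,1\}^r$.

A set of forms has one of these properties if all its members do.

**Definition 1.** *A language $(\Lambda,\Gamma)$ is* submodular *if $\Lambda$ is monotone and no form in $\Gamma$ has a positive off-diagonal entry. It is* convex *if all forms in $\Gamma$ are positive semidefinite. It is* compressible *if one of the following holds:*

- **(C1)** *$\Lambda$ is unit and $\Gamma$ is dominant;*
- **(C2)** *$\Lambda$ is unary and $\Gamma$ is separable;*
- **(C3)** *$\Lambda$ is unary and $\Gamma$ is cornered.*

**Example 2.** *The language $(\{x-y\},\{(x-y)^2\})$ has all three properties. The language $(\{x+y\},\{(x+y)^2\})$ is compressible but not submodular. The languages $(\{x-2y\},\emptyset)$ and $(\emptyset,\{5x^2-4xy+y^2\})$ are submodular and convex but not compressible. The language $(\{x-y\},\{-x^2\})$ is only submodular.*

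### Parameterized Complexity and Structural Parameters

See Cygan et al. (2015) for FPT, W[1]-hardness and treewidth. The *treedepth* of a graph is the least number of levels of a rooted forest on its vertices in which every edge joins an ancestor to a descendant.

The *graph* of an instance joins two variables if they are arguments of a common constraint or a common term. The treewidth and treedepth of an instance refer to this graph. It contains the mixed primal graph of Eiben et al., so our lower bounds hold for that graph as well.

We use three known algorithms.

**Proposition 3.**

1. (Eiben et al. 2019, Corollary 11) *IQP with Boolean variables is FPT parameterized by the treewidth of the mixed primal graph.*
2. (Ahuja, Hochbaum, and Orlin 2003) *A sum of univariate convex quadratic functions of variables $x_u$ and differences $x_u-x_v$ can be minimized in polynomial time over the integer points satisfying finite bounds and difference constraints.*
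3. (Eisenbrand et al. 2019) *Minimizing a separable convex quadratic function over $\{x\in\mathbb Z^n: Ax=b,\ l\le x\le u\}$, with $A$ integral and $l,u$ finite, is FPT parameterized by the largest absolute entry of $A$ and the treedepth of its primal graph.*

## Tools for Lower Bounds

In our constructions we allow the constant $0$ as an argument and leave it out of the graph. At the end it is replaced by one variable with domain $\{0\}$, which adds at most one to the treewidth and the treedepth.

A quadratic form is *available* if it is a nonnegative rational combination of forms obtained from $\Gamma$ by substituting variables and zeros. Available forms can be used as terms.

**Observation 4.** *If $\Gamma$ is not cornered, then $x^2$ is available. If $\Gamma$ is separable or cornered, but is not dominant, then $-x^2$ is available.*

*Proof.* For $q\in\Gamma$ and $v\in\{0,1\}^r$, the form $q(v)x^2$ is available. This gives the first claim. A separable form that is not dominant has a negative diagonal entry. A nonzero cornered form is negative at some $v\in\{0,1\}^r$, since a form that vanishes at all $e_i$ and $e_i+e_j$ is zero. □

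Our first tool lets us subtract terms, although weights must be nonnegative. An *atom* is an available form applied to variables, or a *max-term* $\max(x+c,y)$ with $c\in\mathbb Z$. A *ladder* is a sequence of functions $\Phi_1,\dots,\Phi_N$, called *rungs*, such that:

- each rung is an affine function plus a rational combination of atoms;
- each atom has a positive coefficient in the first rung in which it occurs.

Given a feasible set $S_0$ inside a finite box, let $S_i$ be the set of minimizers of $\Phi_i$ on $S_{i-1}$. While a ladder is being built, we call the latest $S_i$ the *current set*.

**Lemma 5.** *Given a ladder and the box, one can compute in polynomial time an affine function plus a nonnegative combination of its atoms whose set of minimizers on $S_0$ is $S_N$.*

*Proof.* Scale the atoms to be integer-valued and the rungs to have integer coefficients. Compute an integer $M\ge1$ that bounds the absolute values of all coefficients and of all rungs on the box. Put $B=2M+1$ and take $\sum_iB^{N-i}\Phi_i$.

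We have $2M\sum_{j<k}B^j<B^k$ for every $k$. Hence this function orders the points lexicographically by $(\Phi_1,\dots,\Phi_N)$. By the same inequality, the total coefficient of an atom has the sign of its first nonzero coefficient. □

An *extended instance* has terms from $\Gamma$, max-terms with positive weights, difference constraints, and divisibility constraints $m\mid x$. In its graph, each max-term joins its two variables.

If $\Lambda$ is not unary, then substituting variables and zeros and dividing by a common factor yields a form $ax+by$ with $a,b$ nonzero and coprime.

**Lemma 6.** *Suppose that $\Lambda$ yields such a form, and let $p=|b|$. A feasible extended instance whose moduli are powers of $p$ reduces in polynomial time to IQP($\mathcal L$). Treewidth $k$ becomes at most $\max(k,2)$. If there are no divisibility constraints, the treedepth grows by at most two.*

*Proof.* Replace each max-term $\max(x+c,y)$ by a new variable $w$ with $w\ge x+c$ and $w\ge y$. Then represent every variable $x$ by $X=px$, and rescale the domains and the objective accordingly.

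To impose $p^e\mid x$, attach a path $X=v_0,v_1,\dots,v_{e+1}$ with equations $av_{i-1}+bv_i=0$. These have an integer solution exactly when $p^{e+1}\mid X$. We attach such a path with $e=0$ to every $X$, so that $x$ is an integer.

To impose $x-y\le c$, take a new variable $v$. If $a>0$, require $aY+bv=0$ and $aX+bv\le apc$. If $a<0$, require $aX+bv=0$ and $aY+bv\le|a|pc$. All new variables get domains large enough for the values just described.

Finally, relax each equation $au+bv=0$ to $au+bv\le0$. Apply Lemma 5 with the sum of their slacks as the first rung and the objective as the second. The first rung has minimum zero because the instance is feasible.

Apart from pendant paths, we have twice added vertices whose neighbors are the two ends of an existing edge. Without divisibility constraints, each pendant path has one new vertex and belongs to the second round. This gives both bounds. □

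Our central tool reads the digits of one large variable. In the *pair problem* we are given integers $n$ and $p\ge2$ and tables $h_{ij}$. We must minimize
$$h(d)=\sum_{i<j}h_{ij}(d_i,d_j)\qquad\text{over } d\in\{0,\dots,p-1\}^n.$$
For each fixed $p$ this contains MAX CUT: for an edge $ij$, let $h_{ij}$ be $-1$ when exactly one argument is zero, and $0$ otherwise. When $p$ is part of the input, the problem contains CLIQUE with clique size $n$, so it is W[1]-hard parameterized by $n$.

Put $m_i=p^{n-i}$. Write an integer $t\in[0,m_0)$ as $\sum_{i=1}^nd_im_i$, and let $\ell_i=\sum_{k\le i}d_km_k$. The intervals $J_i=[\ell_i,\ell_i+m_i]$ satisfy $J_0\supseteq J_1\supseteq\cdots$.

For $1\le i\le n$ and $1\le u\le p$, let $b_{i,u}$ be $1$ if $d_i\ge u$ and $0$ otherwise, and put
$$\rho_{i,u}=\ell_{i-1}+m_{i-1}b_{i,u}.$$
This is an endpoint of $J_{i-1}$. It is also the only multiple $r$ of $m_{i-1}$ with
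$$t-um_i+1\le r\le t-um_i+m_{i-1}.\tag{1}$$
Note that $\ell_{i-1}=\rho_{i,p}$ and $b_{i,u}=(\rho_{i,u}-\rho_{i,p})/m_{i-1}$.

**Lemma 7.** *One can compute in polynomial time an expression $H$ that equals $h(d)$ for every $t$, and that is an affine function of the numbers $\rho_{i,u}$ plus a nonnegative combination of max-terms in them.*

*Proof.* By taking finite differences, write $h_{ij}$ as a linear combination of $1$, $b_{i,u}$, $b_{j,v}$ and $b_{i,u}b_{j,v}$. It remains to express both $b_{i,u}b_{j,v}$ and its negative, for $i<j$.

Let $x,y$ be the numbers $\rho_{j,v},\rho_{j,p}$ in either order. Both lie in $J_i$, and $x-y=\pm m_{j-1}b_{j,v}$. Put $P=\rho_{i,p}+um_i$ and $R=\rho_{i,u}$.

If $b_{i,u}=1$, then $J_i\subseteq[P,R]$. If $b_{i,u}=0$, then $J_i\subseteq[R,P]$ and $P=R+um_i$. In both cases
$$\max(x,P)+\max(y,R)=y+R+um_i(1-b_{i,u})+b_{i,u}(x-y).$$
The last summand is $\pm m_{j-1}b_{i,u}b_{j,v}$, with the sign of our choice. The other summands on the right are affine. □

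Define an extended instance $\mathbf I_h$ as follows. It has the variable $t\in[0,m_0-1]$. For *each occurrence* of a number $\rho_{i,u}$ in $H$, it has a separate variable $r\in[0,m_0]$ subject to (1) and to $m_{i-1}\mid r$. Its objective is $H$.

Each value of $t$ extends to exactly one feasible assignment, so $\mathbf I_h$ is equivalent to the pair problem. Deleting $t$ leaves components with at most two vertices. Hence $\mathbf I_h$ has treewidth at most two.

## Unary Domain

We begin with the explicit restriction. The algorithm is the threshold encoding of Hochbaum and Naor (1994) and Ishikawa (2003).

**Theorem 8.** *If $\mathcal L$ is submodular, then IQP($\mathcal L$) can be solved in time polynomial in the input length and the domain sizes. Otherwise it is NP-hard even when every domain has at most two values.*

*Proof.* The algorithm works for any instance with monotone constraints and nonpositive mixed coefficients. Absorb unary constraints into the domains. Represent each variable $x$ by Boolean variables $X_k$ meaning $x\ge k$, with implications $X_{k+1}\Rightarrow X_k$. Thresholds that the domain already decides are constants.

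A constraint $ax-by\le c$ with $a,b>0$ becomes the implications $X_k\Rightarrow Y_{\lceil(ak-c)/b\rceil}$ for $k$ in the domain of $x$. Both $x$ and $x^2$ are affine in the $X_k$. Enforce each implication $X\Rightarrow Y$ by a large multiple of $X(1-Y)$. The result is a Boolean quadratic function with nonpositive mixed coefficients, which is minimized by a minimum cut (Picard and Ratliff 1975).

For hardness we encode INDEPENDENT SET. Suppose that a form in $\Lambda$ has two coefficients $a,b$ of the same sign $\sigma$. On $\{0,\sigma\}^2$, the constraint $ax+by\le|a|+|b|-1$ forbids exactly $x=y=\sigma$. We impose it on every edge and minimize $-\sigma\sum_vx_v$.

Suppose instead that a form in $\Gamma$ has a positive off-diagonal entry. On Boolean variables it yields $xy$ up to linear terms. As in Theorem 4 of Eiben et al., we then minimize $\sum_{uv\in E}x_ux_v-\sum_vx_v$. □

## Bounded Treewidth

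We now leave the domains unrestricted and restrict the graph.

**Theorem 9.** *If $\mathcal L$ is compressible, then IQP($\mathcal L$) is FPT parameterized by treewidth. Otherwise it is NP-hard on instances of treewidth at most four.*

The algorithm rests on the next lemma. Its main case uses the doubling of Hochbaum et al. (1993) and persistency in the sense of Nemhauser and Trotter (1975). Closely related statements are due to Hirai (2015) and, for linear objectives, Kimura and Nakashima (2022).

**Lemma 10.** *Let $\mathcal L$ be compressible. In polynomial time one can either detect that an instance is infeasible, or select at most two values for each variable such that, if the instance is feasible, some optimal solution uses only selected values.*

*Proof.* Absorb constraints on a single variable into the domains. Under (C2), the variables can be optimized independently. Under (C3), the coefficient of each $x^2$ is nonpositive, so we can move the variables one at a time to endpoints of their domains.

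Assume (C1). A dominant form is a nonnegative combination of squares $x_i^2$ and $(x_i\pm x_j)^2$. We must therefore minimize $f(x)=\sum_sg_s(A_sx)$, where each $A_sx$ is $x_u$, $x_u-x_v$ or $x_u+x_v$ with $u\ne v$. Each $g_s$ is a convex quadratic on an integer interval and is $+\infty$ outside it. Extend $g_s$ from $\mathbb Z$ to $\mathbb R$ by linear interpolation. This extends $f$ to a convex function on real vectors.

*A half-integral minimizer.* Define $F(y,y')$ by replacing each summand $g_s(x_u+x_v)$ with $g_s(y_u+y'_v)+g_s(y'_u+y_v)$, and each other summand with $g_s(A_sy)+g_s(A_sy')$. After negating $y'$, Proposition 3(2) finds an integer minimizer $(y,y')$ of $F$. If $F$ is nowhere finite, the instance is infeasible, since $F(z,z)=2f(z)$.

Otherwise let $x^*=(y+y')/2$. Convexity gives $2f(x^*)\le F(y,y')$. For a real vector $x$ and a uniform $\tau\in[0,1)$, evaluate $F$ at $(\lfloor x+\tau\rfloor,-\lfloor-x+\tau\rfloor)$. Each argument of $g_s$ is the floor or the ceiling of $A_sx$ and has mean $A_sx$. So the expected value is $2f(x)$. It follows that $x^*$ minimizes $f$ over the reals.

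*Persistency.* Let $D(d)\in[0,+\infty]$ be the directional derivative of $f$ at $x^*$ in direction $d$. Let $z$ be an optimal integer solution, let $d=z-x^*$, and let $U$ be the set of nonintegral coordinates of $x^*$. Split $d=e+e'+e''$, where:

- $e=\operatorname{sgn}(d)/2$ on $U$, and is zero elsewhere;
- $e'=d-e$ on $U$, and is zero elsewhere;
- $e''=d$ outside $U$, and is zero on $U$.

We claim that $D(d)=D(e)+D(e')+D(e'')$, and check this for each summand of $f$. If $A_sx^*\notin\mathbb Z$, then $g_s$ is affine near $A_sx^*$. If $A_s$ has no variable in $U$, then $A_se=A_se'=0$. In the remaining case $A_s$ has two variables, both in $U$. Then $A_se''=0$, and $A_se$ and $A_se'$ do not have opposite signs, so positive homogeneity applies. This proves the claim.

No integer lies strictly between $A_sx^*$ and $A_s(x^*+e)$. Hence
$$f(x^*+e)=f(x^*)+D(e)\le f(x^*)+D(d)\le f(z).$$
The point $x^*+e$ is integral, so we select $\lfloor x^*_u\rfloor$ and $\lceil x^*_u\rceil$ for each $u$. □

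A language can fail to be compressible in three ways, and each needs its own reduction.

**Lemma 11.** *If $\Lambda$ is not unit, then IQP($\mathcal L$) is NP-hard for linear objectives and treewidth at most three. For $\Lambda=\{x-2y\}$, treewidth two suffices.*

*Proof.* Take a form that is not unit. If two of its nonzero coefficients differ in absolute value, set the other arguments to zero. Otherwise it has at least three nonzero coefficients of equal absolute value. Identifying two of equal sign and keeping a third gives a multiple of $x\pm2y$.

In both cases we obtain $ax+by$ with $a,b$ coprime and $|b|>|a|>0$. Apply Lemma 6 to $\mathbf I_h$ with $p=|b|$. For $x-2y$, the constant zero is not needed. □

The second reduction obtains divisibility from concavity. For a positive integer $m$, let $\delta_m(u)=e(m-e)$, where $e$ is the remainder of $u$ modulo $m$. This function is nonnegative and vanishes exactly on $m\mathbb Z$.

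The function $\varphi_m(u)=u^2+\delta_m(u)$ interpolates $u^2$ linearly between multiples of $m$. It is even, is nondecreasing for $u\ge0$, and equals $m|u|$ on $[-m,m]$. We represent it by repeated folding. Folding of this kind appears in Ben-Tal and Nemirovski (2001) and, in dual form, in the networks of Zadeh (1973) and Disser and Skutella (2015).

**Lemma 12.** *If $\Lambda$ is not unary and $-x^2$ is available, then IQP($\mathcal L$) is NP-hard for treewidth at most four.*

*Proof.* Start with $\mathbf I_h$ for $p=2$. Replace each constraint $m\mid r$ by the following gadget.

Let $c_k=2^{n-k}$, and choose $K$ with $c_K=m$. Put $x_0=r$ and $y_0=0$. Add variables $x_k,y_k\in[-2^n,2^n]$ for $1\le k\le K$, and write $u_k=x_k-y_k$. For each such $k$, impose the difference constraints
$$|u_k|\le c_k,\qquad y_k\le z\le x_k+c_k\quad\text{for } z\in\{x_{k-1},y_{k-1}\}.$$
Let
$$C_r=m|u_K|+\sum_{k=1}^K(2c_ku_k+c_k^2).$$

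We claim that the minimum of $C_r$ for fixed $r$ is $\varphi_m(r)$. The constraints give $|u_{k-1}|\le u_k+c_k$. Since $m\mid c_k$,
$$\varphi_m(u_{k-1})\le\varphi_m(u_k+c_k)=\varphi_m(u_k)+2c_ku_k+c_k^2.$$
Summing over $k$ shows that $\varphi_m(r)\le C_r$. Equality holds for $y_k=\min(x_{k-1},y_{k-1})$ and $x_k=\max(x_{k-1},y_{k-1})-c_k$. This choice is feasible, because it gives $u_k=|u_{k-1}|-c_k\in[-c_k,c_k]$.

Thus $\sum_r(C_r-r^2)$ is nonnegative, and it can be made zero exactly when all the removed divisibility constraints hold. Since $|u_K|=2\max(x_K,y_K)-x_K-y_K$, this sum is a valid first rung. Take $H$ as the second rung, and apply Lemmas 5 and 6.

Each gadget meets the rest of the graph only in $r$, and it has a decomposition with bags $\{x_{k-1},y_{k-1},x_k,y_k\}$. With the zero variable, the treewidth is at most four. □

The third reduction has no constraints to work with, and its forms may be positive definite. It uses a ladder to make exponentially many assignments tie, and then breaks the tie with a Chinese remainder encoding in the style of Stockmeyer and Meyer (1973).

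**Lemma 13.** *If $\Gamma$ is not dominant, not separable and not cornered, then IQP($\mathcal L$) is NP-hard on instances with no constraints and treewidth at most four.*

*Proof.* By Observation 4, $x^2$ is available.

*Choosing a form.* Take a form in $\Gamma$ and a row $i$ with $Q_{ii}<s:=\sum_{j\ne i}|Q_{ij}|$. If $s=0$, then $-x^2$ is available. In that case we switch to a nonseparable form and subtract a large multiple of a square, which gives such a row with $s>0$. By adding a multiple of $x_i^2$, we may assume that $0<Q_{ii}<s$.

Substitute $y$ for $x_i$. For $j\ne i$, substitute $x$ if $Q_{ij}<0$, substitute $\bar x$ if $Q_{ij}>0$, and substitute $0$ otherwise. Dividing by $Q_{ii}$ gives an available form
$$T(x,\bar x,y)=y^2-2y(\alpha_1x-\alpha_2\bar x)+T_0(x,\bar x),$$
where $\alpha_1,\alpha_2\ge0$ and $\alpha:=\alpha_1+\alpha_2>1$. For $\bar x=-x$ it equals $y^2-2\alpha xy+\beta x^2$, with $\beta$ rational. We first treat the case $\alpha_2=0$, in which $\bar x$ does not occur.

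Let $y$ be a new variable, and let $g,c$ be rationals with $0<g/\alpha<1$. Then
$$(y-gx-c)^2=\frac g\alpha\,T+\Bigl(1-\frac g\alpha\Bigr)y^2+\Bigl(g^2-\frac{\beta g}\alpha\Bigr)x^2+\text{affine}.\tag{2}$$
The new atoms $T$ and $y^2$ have positive coefficients. So this square may be used in a rung once the atom $x^2$ has occurred in an earlier rung. We use it in two kinds of steps.

*Rounding.* Suppose that $t=\kappa x$ is an integer throughout the current set, and that $m$ is a positive integer with $0<\kappa/(m\alpha)<1$. Add variables $y_0,\dots,y_{m-1}$ and the rung
$$\sum_{l=0}^{m-1}\Bigl(y_l-\frac{t+l}m+\frac{m-1}{2m}\Bigr)^2.\tag{3}$$
Let $e_l$ be the remainder of $t+l$ modulo $m$. At $y_l=\lfloor(t+l)/m\rfloor$, the $l$-th summand equals $(e_l-\frac{m-1}2)^2/m^2<1/4$. This value of $y_l$ is therefore the unique minimizer. The $e_l$ run through all remainders, so the minimum of (3) does not depend on $t$.

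*Branching.* Given a variable $y$, add a variable $x'$ and the rung $(x'-y-\frac12)^2$. This is (2) with $g=1$. Its minimum is $1/4$ for every $y$, and is attained exactly at $x'\in\{y,y+1\}$.

Neither step discards any assignment of the earlier variables.

*Building a long interval.* Fix a positive integer $\mu$ with $\gamma:=1+1/\mu<\alpha$, and start with $x_0=0$. Given $x_k$, round with $\kappa=\mu+1$ and $m=\mu$ to obtain $y_0=\lfloor\gamma x_k\rfloor$. Then branch from $y_0$ to obtain $x_{k+1}$.

Since $\gamma\le2$, the values of $x_k$ on the current set are exactly $0,\dots,N_k$, where $N_0=0$ and $N_{k+1}=\lfloor\gamma N_k\rfloor+1$. Hence $N_K\ge\gamma^{K-1}$. The domain $[-2^{K+1},2^{K+1}]$ is large enough for all variables in the construction.

*Encoding MAX CUT.* Given a graph on $n$ vertices, let $p_1,\dots,p_n$ be the first $n$ primes. Choose $K=O(n\log n)$ with $N_K\ge\prod_ip_i$, and let $t=x_K$. The value $t$ represents the vertex set $\{i:p_i\mid t\}$, and every vertex set is represented.

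For each edge $ij$, round $t$ with $m=p_ip_j$. For $1\le l<m$, the difference $y_l-y_{l-1}$ is $1$ if $m\mid t+l$ and $0$ otherwise. So every function of $t\bmod m$ is affine in the $y_l$. This includes the indicator that $ij$ is cut. The last rung is minus the sum of these indicators, and Lemma 5 completes the reduction.

*The case $\alpha_2>0$.* Give every variable $y$ a partner $\bar y$, with $\bar x_0=0$. We maintain $\bar y=-y$ on the current set, so that (2) holds there.

Follow each rounding or branching rung by its mirror image, in which $(y-gx-c)^2$ becomes $(\bar y-g\bar x+c)^2$. Identity (2) applies to it with $x$ and $\bar x$ exchanged. After rounding, uniqueness gives $\bar y_l=-y_l$. After branching, we have $\bar x'\in\{-y,-y-1\}$, and we add the rung $(x'+\bar x')^2$. This rung is $T(0,\bar x',x')/\alpha_2$ plus multiples of squares that have already occurred. It keeps both choices of $x'$ and forces $\bar x'=-x'$.

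Merging each variable with its partner turns the graph into a forest. With the zero variable, the treewidth is therefore at most four. □

*Proof of Theorem 9.* If $\mathcal L$ is compressible, apply Lemma 10. For selected values $l\le u$, substitute $x=l+(u-l)x'$ with $x'$ Boolean. This adds no edge, so Proposition 3(1) applies.

Suppose that $\mathcal L$ is not compressible. If $\Lambda$ is not unit, use Lemma 11. Otherwise $\Gamma$ is not dominant, since (C1) fails. If $\Gamma$ is separable or cornered, then $\Lambda$ is not unary, since (C2) and (C3) fail. In that case we use Observation 4 and Lemma 12. In the remaining case we use Lemma 13. □

## Bounded Treedepth

All three reductions above create long paths. Once these are excluded, convexity becomes a further source of tractability, and it is the only one.

**Theorem 14.** *If $\mathcal L$ is compressible or convex, then IQP($\mathcal L$) is FPT parameterized by treedepth. Otherwise it is W[1]-hard for this parameter.*

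We first prove the two lower bounds.

**Lemma 15.** *If $\Lambda$ is not unary and $-x^2$ is available, then IQP($\mathcal L$) is W[1]-hard parameterized by treedepth.*

*Proof.* We reduce from the pair problem with parameter $n$. Start with $\mathbf I_h$. Add variables $L_0,\dots,L_{n-1}$, where $L_i$ is treated as one more occurrence of $\rho_{i+1,p}=\ell_i$. Then drop all divisibility constraints.

Say that a variable $r$ standing for $\rho_{j,u}$ has *level* $j$. For such a variable, impose $0\le r-L_{i-1}\le m_{i-1}$ for $1\le i<j$. The intended values satisfy these constraints because the intervals $J_i$ are nested. Define
$$D(r)=r(m_0-r)+\sum_{i=1}^{j-1}\bigl(\varphi_{m_i}(r-L_{i-1})-m_{i-1}(r-L_{i-1})\bigr).$$
On $[0,m_{i-1}]$ we have
$$\varphi_{m_i}(y)=m_iy+2m_i\sum_{k=1}^{p-1}\max(y-km_i,0).$$
So $D(r)$ is an affine function plus a positive combination of $-r^2$ and $O(np)$ max-terms. Let rung $j$ be the sum of $D(r)$ over all variables of level $j$, and let $H$ be the last rung.

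Assume inductively that all variables of level below $j$ have their intended values on the current set. Then $m_{i-1}\mid L_{i-1}$ for $i<j$. The $i$-th summand of $D(r)$ therefore equals $\delta_{m_i}(r)-\delta_{m_{i-1}}(r)$. Since $r(m_0-r)=\delta_{m_0}(r)$, the sum telescopes to $D(r)=\delta_{m_{j-1}}(r)$. Thus rung $j$ restores exactly the divisibility constraints of level $j$, and it discards no value of $t$.

Deleting $t$ and the $L_i$ leaves components with at most two vertices. Lemmas 5 and 6 therefore produce an instance of treedepth $n+O(1)$. □

**Lemma 16.** *If $\mathcal L$ is not convex and $\Gamma$ is neither separable nor cornered, then IQP($\mathcal L$) is NP-hard on instances whose treedepth is bounded by a constant depending on $\mathcal L$.*

*Proof.* Again $x^2$ is available. Take a form in $\Gamma$, in $r$ variables, whose matrix $Q$ is not positive semidefinite. Choose a rational $\varepsilon>0$ such that $Q+\varepsilon I$ is not positive semidefinite either.

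Start with a large integer multiple $D$ of the identity. Lower its diagonal entries continuously to $\varepsilon$, one at a time, and stop when $Q+D$ first becomes singular. At that moment $Q+D$ is positive semidefinite. Deleting the row and column of the moving entry leaves a positive definite matrix. Hence the moving entry solves a nontrivial rational linear equation, and the kernel is spanned by one primitive integer vector $v$. We may assume that $v_1\ne0$.

Use $x^{\mathsf T}(Q+D)x$ as the first rung. Its integer minimizers are the points $tv$ with $t\in\mathbb Z$, and it contains the atom $x_1^2$ with a positive coefficient.

A nonseparable form, together with squares, yields an available form $T(x,y)=y^2-2\alpha xy+\beta x^2$ with $\alpha\ne0$. Choose the sign of $v$ so that $\alpha v_1>0$. For $m>1/|\alpha|$, the rounding step of Lemma 13 then applies to $t=x_1/v_1$.

Encode MAX CUT as in that lemma, using the first $n$ primes above $1/|\alpha|$. Choose domains large enough for all $t\in[0,\prod_ip_i]$. Deleting $x_1,\dots,x_r$ leaves no edges, so the treedepth is at most $r+2$ with the zero variable. □

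*Proof of Theorem 14.* Compressible languages are covered by Theorem 9, since treewidth is at most treedepth.

Let $\mathcal L$ be convex. Write each form in $\Gamma$ as a nonnegative rational combination of squares of fixed integer linear forms. For each square in each term, add a variable equal to its linear form. For each constraint, add a slack variable. The objective is now separable and convex, and the entries of the constraint matrix are bounded in terms of $\mathcal L$. The neighbors of each new variable form a clique in the old graph, so the treedepth grows by at most one. Proposition 3(3) applies.

Suppose that $\mathcal L$ is neither compressible nor convex. Then $\Gamma$ is not dominant, because dominant forms are positive semidefinite. If $\Gamma$ is separable or cornered, then $\Lambda$ is not unary, and we use Observation 4 and Lemma 15. Otherwise we use Lemma 16. □

Eiben et al. asked whether IQP is FPT parameterized by the treedepth of the mixed primal graph and the maximum coefficient. Their model allows unbounded variables, and their parameter also bounds the right-hand sides. The rounding step settles this question too.

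**Proposition 17.** *IQP with unbounded variables is NP-hard even if all coefficients lie in $\{-1,0,1\}$, all right-hand sides are zero, and the mixed primal graph has treedepth at most three.*

*Proof.* Use the encoding of MAX CUT from Lemma 13 with an unbounded variable $t$. For each edge, add $4m^2$ times the sum (3) to the objective, and subtract the affine expression for the cut indicator. The coefficients of the $y_l$ in that expression lie in $\{-1,0,1\}$.

Moving $y_l$ away from $\lfloor(t+l)/m\rfloor$ by an integer $k\ne0$ raises its square by at least $4m|k|$, and lowers the affine part by at most $|k|$. So the optimum is a known constant minus the size of a maximum cut. All coefficients are integers of polynomial magnitude.

Drop the constant term, and split each monomial into monomials with coefficient $\pm1$. In each of these, replace its variable $y_l$ by a fresh copy, or replace $t$ if it contains no $y_l$. Tie each copy to its original by two inequalities. Root the graph at $t$, with the $y_l$ and the copies of $t$ as its children, and place the copies of each $y_l$ below $y_l$. This tree has three levels. □

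## No Restrictions

Combining the first two settings shows which languages need neither kind of restriction.

**Theorem 18.** *IQP($\mathcal L$) is polynomial-time solvable in each of the following cases, and is NP-hard for every other finite language:*

1. *each form in $\Lambda$ is unary or a multiple of $x-y$, and each form in $\Gamma$ is dominant with nonpositive off-diagonal entries;*
2. *$\Lambda$ is unary and $\Gamma$ is separable;*
3. *$\Lambda$ is unary and all coefficients in $\Gamma$ are nonpositive.*

*Proof.* These are exactly the submodular languages that satisfy (C1), (C2) and (C3), respectively. For such a language, apply Lemma 10 and substitute $x=l+(u-l)x'$ with $x'$ Boolean. The constraints remain monotone and the mixed coefficients remain nonpositive, so the algorithm of Theorem 8 runs in polynomial time. Every other language is NP-hard by Theorem 8 or Theorem 9. □

The quadratic forms in the first case are precisely the L♮-convex ones (Murota 2003). This class is therefore maximal in a strong sense.

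**Corollary 19.** *The language $(\{x-y\},\{x^2,(x-y)^2\})$ becomes NP-hard when any quadratic form that is not L♮-convex is added. The same holds when any linear form is added that is neither unary nor a multiple of a difference.*

## Concluding Notes

For finite languages, the need for the two kinds of restrictions is governed by two independent properties. Submodularity lets us dispense with bounded treewidth, and compressibility lets us dispense with small domains. Unless P = NP, a language with neither property is not helped by either restriction alone, although the algorithm of Eiben et al. solves it under both. Two questions remain open.

1. How does the classification change when the whole objective has integer coefficients written in unary? Our hardness proofs for Theorems 9 and 14 use exponentially large weights.
2. Which of the languages covered by Lemma 15 are polynomial-time solvable for every fixed treedepth?

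## References

Ahuja, R. K.; Hochbaum, D. S.; and Orlin, J. B. 2003. Solving the convex cost integer dual network flow problem. *Management Science* 49(7):950–964.

Ari, C., and Hildebrand, R. 2026. Bounded integer quadratic programming via symmetric displacement covers. arXiv:2609.17889.

Ben-Tal, A., and Nemirovski, A. 2001. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26(2):193–205.

Bodirsky, M.; Mamino, M.; and Viola, C. 2022. Piecewise linear valued CSPs solvable by linear programming relaxation. *ACM Trans. Comput. Log.* 23(1).

Bodirsky, M.; Martin, B.; and Mottet, A. 2018. Discrete temporal constraint satisfaction problems. *J. ACM* 65(2).

Conforti, M.; Di Summa, M.; and Wolsey, L. A. 2008. The mixing set with divisible capacities. In *Proc. IPCO 2008*.

Cygan, M.; Fomin, F. V.; Kowalik, Ł.; Lokshtanov, D.; Marx, D.; Pilipczuk, M.; Pilipczuk, M.; and Saurabh, S. 2015. *Parameterized Algorithms*. Springer.

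Del Pia, A. 2026. Two-stage mixed-integer quadratic programming in polynomial time. arXiv:2611.14837.

Del Pia, A., and Khajavirad, A. 2026. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595.

Disser, Y., and Skutella, M. 2015. The simplex algorithm is NP-mighty. In *Proc. SODA 2015*.

Eiben, E.; Ganian, R.; Knop, D.; and Ordyniak, S. 2019. Solving integer quadratic programming via explicit and structural restrictions. In *Proc. AAAI 2019*.

Eisenbrand, F.; Hunkenschröder, C.; Klein, K.-M.; Koutecký, M.; Levin, A.; and Onn, S. 2019. An algorithmic theory of integer programming. arXiv:1904.01361.

Herrmann, A. 2026. Integer quadratic programming is W[1]-hard parameterized by the number of variables. arXiv:2608.17818.

Hirai, H. 2015. L-extendable functions and a proximity scaling algorithm for minimum cost multiflow problem. *Discrete Optim.* 18:1–37.

Hochbaum, D. S.; Megiddo, N.; Naor, J.; and Tamir, A. 1993. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Math. Program.* 62:69–83.

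Hochbaum, D. S., and Naor, J. 1994. Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM J. Comput.* 23(6):1179–1192.

Ishikawa, H. 2003. Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Anal. Mach. Intell.* 25(10):1333–1336.

Kimura, K., and Makino, K. 2016. Trichotomy for integer linear systems based on their sign patterns. *Discrete Appl. Math.* 200:67–78.

Kimura, K., and Nakashima, K. 2022. Neighborhood persistency of the linear optimization relaxation of integer linear optimization. In *Proc. ISCO 2022*.

Lagarias, J. C. 1985. The computational complexity of simultaneous Diophantine approximation problems. *SIAM J. Comput.* 14(1):196–209.

Murota, K. 2003. *Discrete Convex Analysis*. SIAM.

Nemhauser, G. L., and Trotter, L. E. 1975. Vertex packings: Structural properties and algorithms. *Math. Program.* 8:232–248.

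Picard, J.-C., and Ratliff, H. D. 1975. Minimum cuts and related problems. *Networks* 5(4):357–370.

Stockmeyer, L. J., and Meyer, A. R. 1973. Word problems requiring exponential time. In *Proc. STOC 1973*, 1–9.

Thapper, J., and Živný, S. 2016. The complexity of finite-valued CSPs. *J. ACM* 63(4).

Zadeh, N. 1973. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Program.* 5:255–266.
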